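# Global Optimization with an Unknown Semi-Metric at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a deterministic black-box function can be maximized when it is bounded near an optimizer by an *unknown* translation-invariant semi-metric. Existing methods with nearly exponential convergence need a partition or a kernel that already fits the shape of that semi-metric. We give one algorithm, with no partition, no kernel and no auxiliary global optimization, whose regret after $N$ evaluations is $\exp(-\Omega(N/\log N))$ whenever the near-optimality dimension is zero for some such semi-metric. We also prove that every algorithm has regret at least $\exp(-O(N/\log N))$ on some continuous function of one variable for which knowing the metric would give $\exp(-\Omega(N))$. Not knowing the semi-metric therefore costs a factor of exactly $\Theta(\log N)$ evaluations. Under a doubling condition, the same algorithm optimizes a sample of a periodic stationary Gaussian process with an entirely unknown kernel in polylogarithmically many evaluations.

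## 1 Introduction

The problem studied here is to maximize a deterministic black-box function $f$ on $\Omega=[0,1)^D$. Performance is measured by the simple regret $r_N=\max f-f(x^+)$, where $x^+$ is the best of the first $N$ points evaluated.

Some regularity is necessary. One of the weakest useful conditions is a one-sided bound $f(x^*)\le f(x)+\ell(x,x^*)$ at a single optimizer $x^*$, where $\ell$ is a semi-metric. If $\ell$ is known and each near-optimal set holds a bounded number of $\ell$-balls, the regret can decrease exponentially [1].

In practice $\ell$ is unknown. DIRECT [2], SOO [1] and BaMSOO [3] respond by searching at many scales at once. Kawaguchi, Kaelbling and Lozano-Pérez [4] made this the principle of their Infinite-Metric GP Optimization (IMGPO): search under all candidates for $\ell$ simultaneously. They called the resulting overhead the *infinite-metric exploration loss*, and stated an exponential bound whose base depends on that loss.

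Two questions remain. First, these methods use a fixed partition, so they adapt to the size of the $\ell$-balls but not to their shape. Already for $1-|x_1|-x_2^2$, the usual partition has polynomially many near-optimal cells [5], and the guarantees become polynomial. Can a method converge rapidly under all shapes at once? Second, how large must the loss be? In particular, is exponential convergence possible with $\ell$ unknown?

In this paper, we answer both questions for translation-invariant semi-metrics. A single algorithm handles all of them at the rate $\exp(-\Theta(N/\log N))$, and no algorithm does better. Without invariance, no such result is possible.

## 2 Optimization with a Semi-Metric

We add points of $\Omega$ modulo 1 and write $\mu$ for volume. The function $f$ is Borel and attains its maximum $f^*$. It need not be periodic or continuous. Let $X_\delta=\{x:f(x)\ge f^*-\delta\}$. For real $t$, let $\|t\|$ be the distance to the nearest integer. Unless stated otherwise, $c$ denotes a positive absolute constant that may change between occurrences.

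**Definition 1.** (Invariant semi-metric) An invariant semi-metric is a Borel function $\ell:\Omega\to[0,\infty)$ with $\ell(0)=0$ and $\ell(-u)=\ell(u)$ such that, for some $\tau\ge2$,
$$\ell(u+v+w)\le\tau\max\{\ell(u),\ell(v),\ell(w)\},$$
and such that $B_\delta=\{u:\ell(u)\le\delta\}$ has positive volume for every $\delta>0$. The distance from $x$ to $y$ is $\ell(x-y)$.

Every continuous translation-invariant metric qualifies, with $\tau=3$. Examples include $\max_i\epsilon_i\|n_i\cdot u\|$ with $n_i\in\mathbb Z^D$, whose balls can have arbitrarily many components. We allow $\ell$ to ignore some coordinates.

A semi-metric defined on $\mathbb R^D$, such as $\sum_i|a_i\cdot u|^{\alpha_i}$ with unknown directions and exponents, is replaced by $\inf_{z\in\mathbb Z^D}\ell(u+z)$. If $x^*+B_{\delta_0}$ lies inside the cube, this leaves the balls of radius less than $\delta_0$ unchanged.

For the bounds $L\|x-x^*\|_p^\alpha$ of [4], optimizers on the boundary of the closed cube are also covered. Compose $f$ with the map $t\mapsto2\|t\|$ in each coordinate. This preserves volume and multiplies $L$ by at most $2^\alpha$.

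## 3 Invariant-Metric Sieve Optimization

### 3.1 Overview

Random search finds a set of volume $v$ in about $1/v$ evaluations, whatever its shape. Pairwise independence is enough for this. We may therefore draw $a,\omega$ independently and uniformly from $\Omega$ and use the points
$$x_n=a+n\omega,\qquad n=0,1,2,\dots$$
Our plan is to follow this search to an exponentially large index while evaluating very few of its terms.

What makes this possible is the identity $x_{n+n'-n''}=x_n+x_{n'}-x_{n''}$. If three points are near $x^*$ in *any* invariant semi-metric, then so is this combination. As a result, every good index in a new range has many representations in terms of earlier good indices. Only few integers can have many representations, so counting them sieves the new range down to a short list. The counts can be estimated from a logarithmic sample of each list. The algorithm never estimates $\ell$.

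### 3.2 Description of Algorithm

A run of Invariant-Metric Sieve Optimization (IMSO) has a guess $C$ for the difficulty of $f$ and performs $J$ stages. A stage starts with a list $Q$ of candidate indices in three consecutive windows of equal length, and proceeds as follows.

(i) Evaluate a random sample of $Q$, and estimate the indicator function of its best members.

(ii) Move one window to the right. List the indices that have many estimated representations as a good index of the preceding window plus a difference of two good members of $Q$.

(iii) Sample the new list, and estimate the indicator function of its best members.

(iv) Repeat (ii)–(iii) until $3C$ windows have been listed. These form the three windows of the next stage.

An outer loop tries all guesses $C$ with increasing budgets.

### 3.3 Technical Detail of Algorithm

For integers $C\ge2$, $J\ge1$ and for $\eta\in(0,1)$, set
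$$\Lambda=\lceil CJ/\eta\rceil,\quad m=\lceil c_0C^3\log\Lambda\rceil,\quad M=m\Lambda,\quad p=\frac1\Lambda,\quad R=12CM,\quad\Delta=\frac{M}{576C},$$
where $c_0$ is a sufficiently large absolute constant. Indices are ranked by $f(x_n)$, with ties broken by index.

Functions on finite subsets of $\mathbb Z$ are extended by zero. We write $*$ for convolution on $\mathbb Z$, put $\check h(n)=h(-n)$, and define
$$\|u\|_Q=\max\{\|u*w\|_2:\ \operatorname{supp}w\subseteq Q,\ \|w\|_2\le1\}.$$
For $u$ supported on $P$, this is the spectral norm of the matrix $(u(n-q))_{n\in P+Q,\,q\in Q}$.

**Algorithm 1: IMSO$(\eta)$**

For rounds $s=8,9,\dots$ and $i=1,\dots,\lfloor s/8\rfloor$, run Sieve$(2^i,\,2^{s-8i},\,2^{-s}\eta)$.

**Sieve$(C,J,\eta)$**, stopped early if it reaches $2^{22}C^4mJ$ evaluations:

1. Draw $a,\omega$. Set $b\leftarrow0$, $G\leftarrow2MJ$ and $Q\leftarrow[0,3G)\cap\mathbb Z$.
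2. For stages $j=1,\dots,J$:
   - Let $W_i=[b+iG,\,b+(i+1)G)\cap\mathbb Z$ for $0\le i\le3C$.
   - Set $h_0\leftarrow$ Estimate$(Q,Q)$.
   - For $i=1,\dots,3C$, set $P_i\leftarrow\{n\in W_i:(h_{i-1}*h_0*\check h_0)(n)\ge M^2/2\}$ and $h_i\leftarrow$ Estimate$(P_i,Q)$.
   - Set $Q\leftarrow P_1\cup\dots\cup P_{3C}$, then $b\leftarrow b+G$, then $G\leftarrow CG$.

**Estimate$(P,Q)$:**

1. Put each $n\in P$ into $S$ independently with probability $p$. Evaluate $f(x_n)$ for $n\in S$.
2. Let $S'$ consist of the best $\min(2pR,|S|)$ members of $S$. Set $g\leftarrow\mathbf 1_{S'}/p$ and $h\leftarrow0$.
3. While $\|h-g\|_Q>\Delta$, and at most $16R|P|/\Delta^2$ times:
   - Find unit vectors $w,w'$, with $w$ supported on $Q$, such that $\langle w',(h-g)*w\rangle=\|h-g\|_Q$.
   - Set $e(n)\leftarrow\langle w',\mathbf 1_{\{n\}}*w\rangle$ for $n\in P$.
   - Replace $h$ by the Euclidean projection of $h-\frac{\Delta}{2|P|}e$ onto $\{h\in[0,1]^P:\sum_nh(n)\le4R\}$.
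4. Return $h$.

The algorithm uses the values of $f$ only through comparisons. Its other work consists of sparse convolutions, projections and leading singular vectors.

### 3.4 Relationship to Previous Algorithms

The closest guarantee is that of SequOOL [6]. It has regret $\exp(-\Omega(N/\log N))$ when a *given partition* has boundedly many near-optimal cells at each depth. We obtain the same rate when *some invariant semi-metric* has the corresponding property. Sunkara and Tripathy [5] learn a partition for multi-index functions. De Freitas, Smola and Zoghi [7] obtain a nearly exponential rate with a known smooth kernel. Malherbe and Vayatis [8] learn level sets from prescribed classes and prove polynomial upper bounds. Pure adaptive search [9] converges exponentially, but assumes that level sets can be sampled uniformly.

Several ingredients of IMSO are classical. The combination $x+y-z$ is the mutation of differential evolution [10] with unit weight. The sequence $x_n$ is two-point sampling [11]. Counting additive representations is a standard tool of additive combinatorics [12], and Estimate is a dense-model construction in the spirit of [13]. To our knowledge, using them to skip ahead in a random search is new.

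## 4 Analysis

This section states the upper bound, the matching lower bound and the consequence for Gaussian processes. The proofs follow in the supplementary material.

**Assumption 1.** (Unknown bound on $[\epsilon,\delta_0]$) There are an optimizer $x^*$, an invariant semi-metric $\ell$ and a number $C\ge2$ such that, for all $\delta\in[\epsilon,\delta_0]$,

(i) $x^*+B_\delta\subseteq X_\delta$;

(ii) $\mu(X_\delta)\le C\mu(B_{\delta/(2\tau)})$.

Part (i) follows from the one-sided bound $f^*\le f(x)+\ell(x-x^*)$. Part (ii) is the volume form of near-optimality dimension zero. It holds, for example, if $f^*-f(x)\ge\theta\ell(x-x^*)$ as in [4] and $\mu(B_{2\delta})/\mu(B_\delta)$ is bounded. Outside the ball in (i), the set $X_\delta$ may have any shape.

**Theorem 1.** Let $0<\epsilon\le\delta_0$, suppose Assumption 1 holds, and put
$$H=\max\{1/\mu(B_{\delta_0/\tau}),\ 2+\log_\tau(\delta_0/\epsilon)\}.$$
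With probability at least $1-\eta$, IMSO reaches regret at most $\epsilon$ within
$$c\,C^8H\log(CH/\eta)$$
evaluations, using a number of arithmetic and singular-vector operations polynomial in $C,H,1/\eta$ and $D$. If Assumption 1 holds for all $\epsilon>0$ with the same $x^*,\ell,C,\delta_0$, then almost surely, for all large $N$,
$$r_N\le\delta_0\exp\left(-\frac{N\log\tau}{c\,C^8\log N}\right).$$

The algorithm is given none of $\ell,\tau,C,\delta_0,\epsilon$. The next theorem shows that the logarithm cannot be removed, even if constants may depend on the function.

**Theorem 2.** For every algorithm, deterministic or randomized, there are a continuous function $f$ on $[0,1)$ and a translation-invariant metric $\ell$ with the following properties.

(a) For all $x$ and $u$, with $\theta=1/1032$,
$$\theta\,\ell(x-x^*)\le f^*-f(x)\le\ell(x-x^*),\qquad\ell(u)\le61\|u\|^{1/6}.$$

(b) $\mu(B_{2\delta})\le c\mu(B_\delta)$ for all $\delta>0$. Hence Assumption 1 holds at all scales with an absolute constant $C$.

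(c) Almost surely, $r_N\ge\exp(-cN/\log N)$ for all large $N$.

By (a), these functions satisfy Assumptions 1 and 2 of [4]. Those assumptions alone therefore cannot give $r_N=O(\lambda^N)$ with a fixed $\lambda<1$, for IMGPO or any other method. Calvin [14] proved a lower bound of the same form for Brownian motion, whose paths are irregular at their maximum. Here the peak is regular, and the obstruction is ignorance of $\ell$.

**Remark 1.** (The cost of not knowing the semi-metric) With $\ell$ known, the functions of Theorem 2 can be optimized exponentially fast. Given $y$ with $\ell(y-x^*)\le\delta$, evaluate a $(\theta\delta/2)$-net of $y+B_\delta$. By (b), the net has bounded size. By (a), its best point is within $\delta/2$ of $x^*$. Thus $O(\log\frac1\epsilon)$ evaluations suffice with $\ell$, while the optimal number without $\ell$ is $\Theta(\log\frac1\epsilon\,\log\log\frac1\epsilon)$.

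**Remark 2.** (The role of invariance) Let $\varphi$ permute $2N$ equal subintervals of $[0,1)$ uniformly at random, by translations. Put $f=-\varphi$ and $\ell(x,y)=|\varphi(x)-\varphi(y)|$. Then $f^*-f(x)=\ell(x,x^*)$, and both $X_\delta$ and the $\delta$-ball at $x^*$ have volume $\delta$ for $\delta\le1$. Yet $N$ evaluations miss the best subinterval with probability at least $1/2$, leaving regret at least $1/(2N)$. Over all metrics, therefore, no method improves on the order of random search.

**Remark 3.** (The role of dimension) The number of evaluations depends on $D$ only through $C$ and $H$. Suppose $f$ depends on $k$ unknown coordinates and $f^*-f$ is comparable to a fixed power of the distance in those coordinates. Then $C=2^{O(k)}$, however large $D$ is.

**Remark 4.** (What is not optimal) We do not claim that the exponent 8 is best. For near-optimality dimension $d>0$, taking $C=O(\epsilon^{-d})$ gives $\tilde O(\epsilon^{-8d})$ evaluations, against $O(\epsilon^{-d})$ with $\ell$ known [1]. The numerical constants are also too large for the algorithm to be practical as written.

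We now turn to Bayesian optimization. Let $f$ be a centered stationary Gaussian process on the torus $\Omega$, with a continuous kernel and unit variance. Define
$$\gamma(u)=\tfrac12\left(\mathbb E\,[f(x+u)-2f(x)+f(x-u)]^2\right)^{1/2}.$$

**Theorem 3.** Suppose $\mu\{\gamma\le2\delta\}\le K\mu\{\gamma\le\delta\}$ for all $\delta>0$. Then $f$ has a continuous version. For $\epsilon,\eta\in(0,1/2)$, with probability at least $1-2\eta$, IMSO reaches regret at most $\epsilon$ on this version within $c_K(\log(2/\epsilon)/\eta)^{c_K}$ evaluations, where $c_K$ depends only on $K$.

No information about the kernel is used. For periodic Matérn kernels, $\gamma(u)$ is comparable to $|u|^{\min(\nu,2)}$, with an extra factor $\sqrt{\log(1/|u|)}$ near zero when $\nu=2$. The theorem thus covers every smoothness $\nu>0$. It also covers periodic squared exponential kernels, and sums of such kernels on unknown groups of coordinates. Polylogarithmic bounds were previously obtained for known smooth kernels [7] and for Brownian motion [15].

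## 5 Conclusion

The proposal of [4], to search under all candidate bounds at once, can be carried out over the entire class of translation-invariant semi-metrics. For near-optimality dimension zero, its cost is a factor $\Theta(\log N)$, and no method can avoid that cost. The best dependence on $C$ remains open, as does the design of a practical algorithm with the same guarantee.

---

# Supplementary Material

We first establish the properties of the lists and of Estimate. We then analyze Sieve for an abstract family of target sets, and specialize to semi-metrics.

**Lemma 1.** (List sizes) In any run of Sieve, the lists $P$ passed to Estimate have total length at most $2^{21}C^4MJ$. The run uses at most $cC^7J\log(CJ/\eta)$ evaluations, and is stopped early with probability at most $e^{-m}$.

*Proof.* Every $h_i$ is nonnegative with sum at most $4R$. Hence
$$|P_i|\le\frac{(4R)^3}{M^2/2}=2\cdot48^3C^3M.$$
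Each $P_i$ is passed once by itself and at most once as part of $Q$. The total length is at most $6MJ+12\cdot48^3C^4MJ\le2^{21}C^4MJ$.

Without early stopping, the number of evaluations is thus dominated by a binomial variable of mean $2^{21}C^4mJ$. Chernoff's inequality bounds the probability of reaching twice this mean by $e^{-m}$. The bound on evaluations is the stopping threshold. ∎

Let $P^{(t)}$ denote the best $\min(t,|P|)$ members of $P$.

**Lemma 2.** (Accuracy of Estimate) Condition on everything before a call to Estimate$(P,Q)$. With probability at least $1-1/(100\Lambda)$, its output $h$ satisfies $\|h-\mathbf 1_A\|_Q\le2\Delta$ for some set $A$ with $P^{(R)}\subseteq A\subseteq P$ and $|A|\le4R$.

*Proof.* We may assume that $P$ and $Q$ are nonempty. By Chernoff's inequality, outside an event of probability $2e^{-m}$, we have $|S\cap P^{(R)}|\le2pR$, and also $|S\cap P^{(4R)}|\ge2pR$ if $|P|\ge4R$. Then $S'=S\cap P^{(t)}$ for some integer $t\in[R,4R]$.

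We use the matrix Bernstein inequality [16, Theorem 1.6]. Let $Z_n$ be independent centered $d_1\times d_2$ matrices of spectral norm at most $\beta$. If $\sum\mathbb EZ_nZ_n^T$ and $\sum\mathbb EZ_n^TZ_n$ both have norm at most $V$, then
$$\Pr\Big(\Big\|\sum Z_n\Big\|\ge y\Big)\le(d_1+d_2)\exp\left(-\frac{y^2/2}{V+\beta y/3}\right).$$

Fix $t\le4R$. Let $E_n$ be the matrix of translation by $n$ from $\mathbb R^Q$ to $\mathbb R^{P+Q}$. It has norm 1. Apply the inequality to $Z_n=(\mathbf 1_S(n)/p-1)E_n$ for $n\in P^{(t)}$, with $\beta=1/p$, $V=4R/p$ and $y=\Delta/2$. This gives
$$\Pr\left(\|\mathbf 1_{S\cap P^{(t)}}/p-\mathbf 1_{P^{(t)}}\|_Q>\Delta/2\right)\le2|P||Q|\exp\left(-\frac{p\Delta^2}{40R}\right).$$
Here $p\Delta^2/(40R)=m/(cC^3)\ge(c_0/c)\log\Lambda$. By Lemma 1, $8R|P||Q|\le(c_0\Lambda)^c$. A union bound over $t$ therefore makes the total failure probability at most $1/(100\Lambda)$ when $c_0$ is large. Outside the failure event, $\|g-\mathbf 1_A\|_Q\le\Delta/2$ for some $A=P^{(t)}$ with $R\le t\le4R$.

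It remains to analyze the loop. At each update, $|e(n)|\le1$ and
$$\langle e,h-\mathbf 1_A\rangle=\langle e,h-g\rangle+\langle e,g-\mathbf 1_A\rangle>\Delta/2.$$
The projection is onto a convex set containing $\mathbf 1_A$. So the update decreases $\|h-\mathbf 1_A\|_2^2$ by more than $\Delta^2/(4|P|)$. This quantity starts at $|A|\le4R$. The loop must therefore end with $\|h-g\|_Q\le\Delta$, and the claim follows. ∎

## A. With a Nested Family of Targets

At stage $j$ the window length is $G_j=2MJC^{j-1}$. Put $v_j=2M/G_j=1/(JC^{j-1})$.

**Lemma 3.** Let $1\le k\le J$. Let $T_0=\Omega,T_1,\dots,T_k$ be Borel sets with $\mu(T_j)\ge v_j$ for $j\ge1$ and $T_k\subseteq T_{k-1}$. Suppose that for each $1\le j<k$ there is a set $Y_j=\{f\ge y_j\}$ with
$$T_j+T_j-T_j\subseteq T_{j-1}\cap Y_j,\qquad\mu(Y_j)\le Cv_j.$$
Then Sieve$(C,J,\eta)$ evaluates a point of $T_k$ with probability at least $1-\eta$.

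*Proof.* For $n\ne n'$, the pair $(x_n,x_{n'}-x_n)=(a+n\omega,(n'-n)\omega)$ is uniform on $\Omega^2$. The $x_n$ are therefore uniform and pairwise independent. So the number of indices in a fixed window for which $x_n$ lies in a fixed set has variance at most its mean.

The windows are deterministic. By Chebyshev's inequality, a window of stage $j\le k$ has at least $M$ indices with $x_n\in T_j$, except with probability $2/M$. For $j<k$, it has at most $4CM$ indices with $x_n\in Y_j$, except with probability $1/M$.

There are at most $4CJ$ windows and at most $4CJ$ calls to Estimate. We analyze the run without early stopping, and assume that all these counts hold and that Lemma 2 succeeds in every call. The excluded probability is at most $12CJ/M+\eta/25\le\eta/2$.

We prove the following by induction on $j\le k$:
$$\text{at the start of stage }j,\quad Q\supseteq\{n\in W_0\cup W_1\cup W_2:x_n\in T_{j-1}\}.\tag{1}$$
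This is true for $j=1$. Suppose it holds for some $j<k$, and let $A_i$ be the set that Lemma 2 associates with $h_i$.

The list $Q$ lies in the first three windows, which contain at most $R$ indices with $x_n\in Y_j$. These outrank all other indices. Hence
$$A_0\supseteq\{n\in W_0\cup W_1\cup W_2:x_n\in T_j+T_j-T_j\}.\tag{2}$$

We next compare estimated and exact representation counts. Write
$$
\begin{aligned}
h_{i-1}*h_0*\check h_0-\mathbf 1_{A_{i-1}}*\mathbf 1_{A_0}*\check{\mathbf 1}_{A_0}
={}&(h_{i-1}-\mathbf 1_{A_{i-1}})*h_0*\check h_0\\
&+\mathbf 1_{A_{i-1}}*(h_0-\mathbf 1_{A_0})*\check h_0\\
&+\mathbf 1_{A_{i-1}}*\mathbf 1_{A_0}*(\check h_0-\check{\mathbf 1}_{A_0}).
\end{aligned}
$$
Up to reflections, each term is the convolution of an error $u$ with $\|u\|_Q\le2\Delta$, a function $w$ supported on $Q$, and a third function $w'$. Both $w$ and $w'$ have Euclidean norm at most $\sqrt{4R}$. By Plancherel's identity, reflecting $u$ or $w$ does not change $\|u*w\|_2$. By Cauchy–Schwarz, each term is bounded pointwise by $\|u*w\|_2\|w'\|_2\le8\Delta R$. Therefore
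$$\|h_{i-1}*h_0*\check h_0-\mathbf 1_{A_{i-1}}*\mathbf 1_{A_0}*\check{\mathbf 1}_{A_0}\|_\infty\le24\Delta R=M^2/2.\tag{3}$$

Let $F_i=\{n\in W_i:x_n\in T_j\}$. By (2), $F_0\subseteq A_0$. Suppose $F_{i-1}\subseteq A_{i-1}$, and take $n\in F_i$. For each $n'\in F_{i-1}$ and $n''\in F_0$, set $\bar n=n''+n-n'$.

Since $0<n-n'<2G_j$, the index $\bar n$ lies in the first three windows. Moreover, $x_{\bar n}=x_{n''}+x_n-x_{n'}\in T_j+T_j-T_j$. Thus $\bar n\in A_0$ by (2). We have found at least $M^2$ representations
$$n=n'+\bar n-n'',\qquad n'\in A_{i-1},\quad\bar n,n''\in A_0.$$
By (3), $n\in P_i$. Since $T_j\subseteq Y_j$ and $W_i$ has at most $R$ indices with $x_n\in Y_j$, we also have $n\in P_i^{(R)}\subseteq A_i$.

It follows that $F_i\subseteq P_i$ for $1\le i\le3C$. The union of $W_1,\dots,W_{3C}$ is exactly the union of the first three windows of stage $j+1$. This proves (1).

At stage $k$, the list $Q$ thus contains at least $M$ indices with $x_n\in T_k$. The first sample of that stage misses them all with probability at most $(1-p)^M\le e^{-m}$. Early stopping also has probability at most $e^{-m}$. Since $2e^{-m}\le\eta/2$, the lemma follows. ∎

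## B. With an Invariant Semi-Metric

*Proof of Theorem 1.* Assumption 1 is preserved when $C$ increases. Consider first a run whose parameter $C$ satisfies that assumption and whose parameter $J$ is at least $H$. For $j\ge1$, define
$$\delta_j=\min\{\delta\ge0:\mu(B_\delta)\ge v_j\}.$$
The minimum exists by right-continuity of $\delta\mapsto\mu(B_\delta)$. The sequence is nonincreasing, and $\tau\delta_1\le\delta_0$ because $v_1=1/J\le\mu(B_{\delta_0/\tau})$.

Let $k\ge1$ be the first index with $\tau\delta_k<\epsilon$. For $1\le j<k$ we have $\tau\delta_j\in[\epsilon,\delta_0]$, so
$$\mu(B_{\tau\delta_j})\le\mu(X_{\tau\delta_j})\le C\mu(B_{\delta_j/2})<Cv_j.\tag{4}$$
For $2\le j<k$, the right side equals $v_{j-1}$, which forces $\tau\delta_j<\delta_{j-1}$. Consequently $\epsilon\le\tau\delta_j\le\delta_0\tau^{1-j}$ for $1\le j<k$. In particular $k$ is finite, and $k\le2+\log_\tau(\delta_0/\epsilon)\le J$.

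Set $T_j=x^*+B_{\delta_j}$ and $Y_j=X_{\tau\delta_j}$ for $j\ge1$. For $1\le j<k$,
$$T_j+T_j-T_j\subseteq x^*+B_{\tau\delta_j}\subseteq T_{j-1}\cap Y_j.$$
Together with (4), this verifies the hypotheses of Lemma 3. Since $T_k\subseteq x^*+B_\epsilon\subseteq X_\epsilon$, the run reaches regret $\epsilon$ with the probability stated there.

Now let $C$ be the true constant. By Lemma 1, round $s$ of IMSO uses at most
$$\sum_{i\ge1}c\,2^{7i}2^{s-8i}\log(4^s/\eta)\le c\,2^s\log(2^s/\eta)$$
evaluations. A bound of the same form holds for all rounds up to $s$ together.

Take $i=\lceil\log_2C\rceil$ and $s=8i+\lceil\log_2H\rceil$. The corresponding run succeeds with probability at least $1-\eta$, and $2^s\le2^9C^8H$. This proves the bound on evaluations. By Lemma 1, all list lengths and loop counts are polynomial in $2^s/\eta$. So are the bit lengths of the indices. This proves the bound on computation.

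For the last claim, keep $i$ fixed. In every sufficiently late round $s$, the run with $J=2^{s-8i}$ reaches regret $\delta_0\tau^{2-J}$, except with probability $2^{-s}\eta$. By the Borel–Cantelli lemma, almost surely only finitely many of these runs fail. For large $N$, the first $N$ evaluations complete a round with $2^s\ge N/(c\log N)$. In that round $J\ge N/(cC^8\log N)$, which proves the claim. ∎

## C. The Lower Bound

*Proof of Theorem 2.* We construct a random function whose law does not depend on the algorithm. At every sufficiently small scale, a higher peak may be hidden on a comb of unknown frequency. The algorithm must spend logarithmically many evaluations per scale to rule this out.

**Construction.** We build an infinite rooted tree. A vertex $v$ has a center $z_v$, an even subadditive function $\sigma_v$ on $\mathbb R$, and a *cell* $\{x:\sigma_v(x-z_v)\le1\}$. An *ordinary* vertex has $\sigma(u)=|u|/w$ for some $w>0$. The root is ordinary, with $z=1/2$ and $w=1/8$.

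An ordinary vertex $(z,w)$ at depth $h$ always has a *main child*, the ordinary vertex $(z,w/16)$. If $s=s(h)=\lfloor\log_{16}h\rfloor$ is at least 2, then independently with probability $2^{-s}$ it also has a *side child*. To define it, draw $q$ uniformly from $\{8,\dots,16^s\}$ and put
$$z'=z+\frac w4+\frac w{2q},\qquad\sigma'(u)=\max\{16|u|/w,\ 4\|qu/w\|\}.$$
The side child begins an unbranched chain of $s$ vertices with center $z'$ and functions $\sigma',16\sigma',\dots,16^{s-1}\sigma'$. The last of these has one child, the ordinary vertex $(z',w/(4q16^s))$. Since $8\le q\le16^s$, the cell of this child equals $z'+\{16^s\sigma'\le1\}$.

The side cell lies in the *test interval* $[z+3w/16,\,z+3w/8]$, which is disjoint from the main child's cell. For every child $v'$ of a vertex $v$,
$$\sigma_{v'}\ge16\sigma_v,\qquad\text{cell}(v')\subseteq z_v+\{\sigma_v\le3/8\}.\tag{5}$$
In particular, cells of equal depth are disjoint.

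Give a vertex at depth $h$ the weight $a_v=2\cdot4^{-h}$ if it is a side child, and $a_v=4^{-h}$ otherwise. Define
$$f(x)=\sum_va_v\min\{1,\ 2(1-\sigma_v(x-z_v))_+\}.$$
The sum over depths converges uniformly, so $f$ is continuous. By (5), the term of $v$ equals $a_v$ on the cells of its children.

**Properties (a) and (b).** The *optimal path* starts at the root and takes the side child whenever there is one. Write $z_h,\sigma_h$ for its data at depth $h$, and put $S_h=\{\sigma_h\le1\}$ and $A_h=z_h+S_h$. Let $x^*$ be the common point of the nested compact sets $A_h$. We claim that
$$\tfrac16\,4^{-h}\le f(x^*)-f(x)\le\tfrac83\,4^{-h}\qquad(x\in A_h\setminus A_{h+1}).\tag{6}$$
The terms of depth less than $h$ agree at $x$ and $x^*$, which gives the upper bound. If $x$ lies in no cell of depth $h+1$, the difference is at least $4^{-h-1}$. Otherwise $x$ lies in a main child while the optimal path takes the side child. The terms of depth greater than $h$ then sum to at most $\frac53 4^{-h-1}$ at $x$, and to at least $\frac73 4^{-h-1}$ at $x^*$. This proves (6). Outside $A_0$, the difference lies in $[1,2]$. Thus $x^*$ is the maximizer.

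Define
$$\rho(u)=\sup_h4^{-h}\min\{1,\sigma_h(u)\}.$$
This function is even, subadditive and positive off zero, and it takes its maximum value 1 whenever $|u|\ge1/8$. It therefore defines an invariant metric modulo 1. By (5), $\rho\le4^{-h}$ on $S_h$. Also $\rho\ge4^{-h}$ off $S_h$.

Again by (5), $x^*+S_{h+1}\subseteq A_h$, and $A_h\subseteq x^*+S_{h-1}$ for $h\ge1$. Hence $4^{-h-2}\le\rho(x-x^*)\le4^{1-h}$ on $A_h\setminus A_{h+1}$, and $\rho(x-x^*)\in[1/4,1]$ outside $A_0$. With (6), this gives
$$\rho(x-x^*)/24\le f^*-f(x)\le43\rho(x-x^*).$$
We take $\ell=43\rho$.

Next, $\sigma_h(u)\le\lambda_h|u|$, where $\lambda_0=8$ and each step multiplies $\lambda_h$ by 16, with an additional factor of at most $16^{s(h)}$ at a side step. After a side step at depth $h$, the next one comes at least $s(h)+1$ depths later. The exponents $s(\cdot)$ of the side steps before depth $h$ therefore sum to at most $2h$. So $\lambda_h\le8\cdot4^{6h}$. Using $\min(1,t)\le t^{1/6}$, we get $\rho(u)\le(8|u|)^{1/6}$. This proves (a).

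Each $S_h$ splits into at most 1024 parts such that differences within a part lie in $S_{h+1}$:

- At a main step, cut the interval into 32 equal pieces.
- At a side step, also cut the values of $qu/w$ modulo 1 into four equal arcs.
- Along a chain, including its last step, cut the ranges of both constraints into 32 equal pieces.

Thus $\mu(S_h)\le1024\mu(S_{h+1})$. Since $\{\rho<4^{-h}\}\subseteq S_h\subseteq\{\rho\le4^{-h}\}$ and $\mu(S_0)=1/4$, property (b) follows.

**A comb can avoid any $s$ points.** Fix an ordinary vertex with parameter $s\ge2$, and at most $s$ points $y_i$ in its test interval. Put $t_i=(y_i-z-w/4)/w$. If $\|qt_i\|<1/4$ for all $i$, then the side cell contains none of the points, because $q(y_i-z')/w=qt_i-1/2$.

Sort the vectors $(qt_i\bmod1)_i$, for $0\le q\le16^s$, into half-open boxes of side $1/4$. Some box receives at least $4^s$ values of $q$. Subtracting the smallest of them gives at least $4^s$ values with $\|qt_i\|<1/4$ for all $i$. At most 8 of these are below 8. Hence the probability that a side child exists and avoids all the points is at least
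$$2^{-s}\,\frac{4^s-8}{16^s}\ge\frac{8^{-s}}2.\tag{7}$$

**Property (c).** Fix $s\ge2$, and put $k=16^s$ and $N_s=sk/4$. Call a vertex of a path *passed* if it is ordinary, has depth in $[k,2k)$, and is followed on the path by its main child. The test intervals of the passed vertices of a path are pairwise disjoint.

On the optimal path, a side step occurs at each depth in $[k,2k)$ with probability at most $2^{-s}$, and uses up $s+1$ depths. A chain begun earlier uses up at most $s$ depths. By Markov's inequality, the optimal path has fewer than $k/2$ passed vertices with probability at most
$$2s/k+2(s+1)2^{-s}.\tag{8}$$

Index the potential vertices by their sequences of main, side and chain steps. The tree is then determined by independent variables $\zeta_v$, one for each potential ordinary vertex, recording either "no side child" or the value of $q$. Condition on the algorithm's random seed and on all $\zeta_v$ at depths at least $2k$.

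Strengthen the oracle so that an evaluation at $x$ reveals every vertex of depth at most $2k$ whose cell contains $x$, with its parameters. This information determines $f(x)$. There are finitely many possible transcripts of $N_s$ evaluations.

The event that a given transcript occurs is an intersection of conditions, each involving a single variable. For a revealed ordinary vertex $v$ of depth less than $2k$, either its side child was revealed, which fixes $\zeta_v$, or the condition is that it has no side cell containing an evaluated point. The $\zeta_v$ are therefore independent given the transcript.

Consider a transcript in which $x^+$ lies in a cell of depth $2k$ whose path has at least $k/2$ passed vertices. At most $N_s/s=k/4$ of their test intervals contain more than $s$ evaluated points. By (7), each of the remaining passed vertices has a side child with conditional probability at least $8^{-s}/2$. The path can be optimal only if none of them does. This has conditional probability at most
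$$(1-8^{-s}/2)^{k/4}\le\exp(-2^s/8).\tag{9}$$

Thus, after $N_s$ evaluations, $\Pr(x^+\in A_{2k})$ is at most the sum of (8) and (9). This bound is summable in $s$. By (6) and the Borel–Cantelli lemma, almost surely $r_{N_s}\ge4^{-2k}/6$ for all large $s$.

If $N_{s-1}<N\le N_s$, then $r_N\ge r_{N_s}$ and $k\le cN/\log N$. Hence (c) holds almost surely over the function and the seed together. By Fubini's theorem, it holds almost surely over the seed for some fixed function. ∎

## D. With an Unknown Stationary Kernel

*Proof of Theorem 3.* In this section, constants $c$ may depend on $K$. We show that $f$ satisfies Assumption 1 with a multiple of $\gamma$ and a polylogarithmic $C$.

Write the kernel as $\sum_\xi w_\xi\cos(2\pi\xi\cdot u)$, with $w_\xi\ge0$ and $\sum w_\xi=1$. Put $\psi_u(\xi)=1-\cos(2\pi\xi\cdot u)$. Norms and inner products below are weighted by $w$. Then $\gamma(u)=\|\psi_u\|_2\le2$.

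The function $u\mapsto\sqrt{\psi_u(\xi)}=|1-e^{2\pi i\xi\cdot u}|/\sqrt2$ is subadditive. Hence so is $\sqrt{\gamma(u)}=\|\sqrt{\psi_u}\|_4$, and $\gamma$ is an invariant semi-metric with $\tau=9$. Hölder's inequality also gives
$$\|\psi_u-\psi_v\|_2\le\sqrt{\gamma(u-v)}\,\big(\sqrt{\gamma(u)}+\sqrt{\gamma(v)}\big).\tag{10}$$
By doubling and a comparison of volumes, $\{\gamma\le\varrho\}$ has a $t\varrho$-net of size at most $(2/t)^c$ for $0<t\le1$. Furthermore, $\mathbb E(f(x)-f(y))^2\le2\gamma(x-y)$.

Dudley's theorem [17] bounds the expected supremum of a centered Gaussian process by a constant times $\int\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number in the canonical distance. It gives a continuous version when the integral is finite. In particular, $f$ has such a version.

Put $L(\varrho)=\sqrt{\log(4/\varrho)}$ for $0<\varrho\le2$. Consider a centered Gaussian process $Z$ indexed by a subset of $\Omega$ or $\Omega^2$. Suppose its variances are at most $4\varrho^2$, and its mean squared increments are at most a constant times the sum of the $\gamma$-distances between the arguments. The covering bound and Dudley's theorem then give
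$$\mathbb E\sup Z\le c\varrho L(\varrho).\tag{11}$$

**Near-optimal sets contain balls.** Let
$$U_\delta=\sup\{2f(x)-f(x+u)-f(x-u):x\in\Omega,\ \gamma(u)\le\delta\}\ge0.$$
Since $f(x^*-u)\le f^*$, we have $f^*-f(x^*+u)\le U_\delta$ whenever $\gamma(u)\le\delta$. By (11) and Markov's inequality, for $A\ge1$ and $\delta\le1$,
$$\Pr(U_\delta>A\delta)\le cL(\delta)/A.\tag{12}$$

**Near-optimal sets lie in balls.** We perturb $f$ by an independent field, a device familiar from the study of Gaussian maxima [18]. Fix $v$ with $\gamma(v)\le\varrho\le2$. Let $g$ be an independent centered stationary Gaussian field with spectral weights $w_\xi\psi_v(\xi)$.

For $t>0$, the field $f+tg$ has the same law as $f+t^2Z$, where $Z$ is obtained from $f$ by the Fourier multiplier
$$t^{-2}\big(\sqrt{1+t^2\psi_v}-1\big)\in[0,\psi_v/2]\subseteq[0,1].$$
Inequality (11) applies to $Z$, so
$$\mathbb E\max(f+tg)\le\mathbb Ef^*+ct^2\varrho L(\varrho).$$

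In the other direction, $\mathbb E\max\{g(x),g(y)\}=\sqrt{\langle\psi_{x-y},\psi_v\rangle/\pi}$. Put $V_v=\max_{x,y\in X_\delta}\langle\psi_{x-y},\psi_v\rangle^{1/2}$. Conditioning on $f$ gives
$$\mathbb E\max(f+tg)\ge\mathbb Ef^*-\delta+t\,\mathbb EV_v/\sqrt\pi.$$
Choosing $t^2=\delta/(\varrho L(\varrho))$, we obtain
$$\mathbb EV_v\le c\sqrt{\delta\varrho L(\varrho)}.$$

Take a $(\varrho/64)$-net of $\{\gamma\le\varrho\}$ with at most $c$ points. Suppose $x\in X_\delta$ and $u=x-x^*$ satisfies $\varrho/2<\gamma(u)\le\varrho$. By (10), some net point $v$ has $\|\psi_u-\psi_v\|_2\le\varrho/4$. For this point,
$$V_v^2\ge\langle\psi_u,\psi_v\rangle\ge\gamma(u)\big(\gamma(u)-\varrho/4\big)\ge\varrho^2/8.$$
By Markov's inequality and a union bound, such an $x$ exists with probability at most $c\sqrt{\delta L(\varrho)/\varrho}$. Summing over dyadic $\varrho\in(A\delta,2]$ yields
$$\Pr\big(X_\delta\not\subseteq x^*+\{\gamma\le A\delta\}\big)\le c\sqrt{L(\delta)/A}.\tag{13}$$

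**Combining the bounds.** Let $k=\log(2/\epsilon)$ and $A=c_1(k/\eta)^3$. Apply (12) at all dyadic $\delta\in[\epsilon/(2A),1]$, and (13) at all dyadic $\delta\in[\epsilon,1]$. The total failure probability is at most
$$c(k+\log A)^{3/2}/A+ck^{5/4}/\sqrt A,$$
which is at most $\eta$ when $c_1=c_1(K)$ is large.

On the remaining event, take $\ell=2A\gamma$. Rounding radii up to dyadic values shows that, for every $\delta\in[\epsilon,1]$,
$$x^*+B_\delta\subseteq X_\delta\subseteq x^*+B_{4A^2\delta}.$$
By doubling, Assumption 1 holds with $\delta_0=1$, $\tau=9$ and $C\le A^c$. Since $\gamma\le2$, doubling also gives $1/\mu(B_{1/9})\le A^c$, so $H\le A^c$. Theorem 1, applied conditionally on $f$, completes the proof. ∎
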